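# QUANTILE-CONSTRAINED REINFORCEMENT LEARNING: SHORT PROOFS VIA STOPPING AND NOISE REMOVAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A lower-quantile constraint limits how often a policy may produce a poor return. The recent method of distributional credit assignment enforces such a constraint and comes with two guarantees: a mean square error bound for its risk-gradient estimator, and almost sure convergence of its three-time-scale updates. We give short, self-contained proofs of both. (1) The violation event is decided at a stopping time, so the infinite-horizon estimator is a finite sum. (2) After a vanishing shift of the iterates, the noise cancels exactly from the basic inequality for projections. This reduces convergence to scalar recursions, and no stochastic-approximation theorem is needed. We recover every conclusion of the two theorems, with constants at least as good, and remove the smoothness and nonsingularity conditions on the actor's Jacobian.

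## 1 INTRODUCTION

When choosing treatments, inventories or portfolios, a good average may not compensate for frequent bad outcomes. One remedy is to require that the lower $\alpha$-quantile of the discounted return $G$ reach a threshold $q$. If the distribution function is continuous and strictly increasing near that quantile, the problem becomes

$$\max_\theta\ J(\theta):=\mathbb E_\theta G\qquad\text{subject to}\qquad p(\theta):=\Pr\nolimits_\theta(G\le q)\le\alpha .$$

Anonymous (2027), henceforth the *source paper*, addresses it with a distributional critic, an actor and a Lagrange multiplier. Its Theorem 1 bounds the error in estimating $\nabla p$. Its Theorem 2 shows that the updates converge to a feasible, approximately stationary policy. The second theorem uses the first, so we prove both.

There are two difficulties.

1. The risk gradient is an undiscounted infinite series. The source paper splits the estimation error into three series and runs a separate convergence argument for each.
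2. The updates are projected onto arbitrary compact convex sets with nonempty interior. Projection is nonlinear, so the noise cannot simply be summed. The source paper passes this difficulty to the ODE method of Borkar (2008), which it invokes three times.

We simplify the analysis as follows.

- We stop each trajectory when its outcome is decided. One random variable then dominates every series, and one conditional variance computation gives the error bound.
- We remove the noise from a projected recursion with a single inequality, Lemma 2. It shows that slow variables are nearly frozen, that fast variables track their equilibria, and that the multiplier converges.
- We use neither the implicit function theorem nor the usual tools for projected recursions: the Arzelà–Ascoli theorem, limits of normal cones, and the Skorokhod map.

## 2 RELATED WORK

Our arguments draw on three areas.

**Quantile-constrained RL.** Chow et al. (2018) combine budget augmentation with multi-time-scale Lagrangian updates. The estimator, assumptions and theorems studied here belong to the source paper. We also keep its observation that advantages vanish away from the threshold, its three sources of estimation error, the order in which it treats the time scales, and its final derivation of the KKT conditions.

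**Discounted thresholds and random horizons.** The rescaled remaining requirement is a standard device for discounted threshold problems. So is the fact that a prefix far from the threshold decides the outcome (Brázdil et al., 2013; Bertrand et al., 2026). Likelihood-ratio gradients over random horizons are also well studied (Glynn and L'Ecuyer, 1995; Ribera Borrell et al., 2025). We use these ideas to shorten the error analysis.

**Projected stochastic approximation.** Kushner and Yin (2003) and Borkar (2008) are the standard references. Two recent papers are closest to our convergence argument.

- Borowski and Miasojedow (2025) report a gap in the equicontinuity step of Kushner and Yin's proof. They repair it for one time scale and hyperrectangles by following the projections coordinate by coordinate, and then pass to subsequential limits. They allow merely continuous drifts, assume only that the weighted noise series converges, and leave general convex sets open. Inequality (7) below gives that equicontinuity estimate for the iterates on every compact convex set with nonempty interior, under the same noise condition.
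- Singh et al. (2026) treat two time scales, a contractive fast map and polyhedral constraints through the Lipschitz property of the Skorokhod map. They allow Markov noise and obtain rates, which we do not.

Under moment conditions on the noise, Bianchi and Hachem (2016) and Davis et al. (2020) handle general constraints on one time scale through differential inclusions.

The ingredients of our argument are classical. Adding the tail of the noise series is a perturbed-state device (Kushner and Yin, 2003). It turns the recursion into a projection onto a moving set, as in Moreau (1977). Interior balls are used to control reflection in Tanaka (1979), and comparing squared distances is standard for monotone evolution equations (Peypouquet and Sorin, 2010). Our contribution is to combine the shift with a slight shrinking of the comparison path, so that the projection terms never need to be estimated.

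## 3 METHODOLOGY

### 3.1 PROBLEM FORMULATION

Consider a Markov decision process with discount $\gamma\in(0,1)$ and rewards $|R_t|\le r_{\max}$, where $r_{\max}>0$. Put

$$G=\sum_{t\ge0}\gamma^tR_t,\qquad P_t=\sum_{j<t}\gamma^jR_j,\qquad B_t=\frac{q-P_t}{\gamma^t},\qquad R_\star=\frac{r_{\max}}{1-\gamma}.$$

The policy $\pi=\pi_\theta$ acts on the augmented Markov state $X_t=(S_t,B_t)$. The violation indicator $Y=\mathbf 1\{G\le q\}$ equals one exactly when the return from time $t$ is at most $B_t$. Thus

$$F(x,a):=\mathbb E[Y\mid X_t=x,A_t=a],\qquad x=(s,b),$$

is the value at $b$ of the CDF of a distribution on $[-R_\star,R_\star]$. Let $\widehat F(x,a)$ be the value at $b$ of the critic's fitted CDF. For any function $\varphi$, write

$$\varphi^\circ(x,a)=\varphi(x,a)-\mathbb E_{a'\sim\pi(\cdot|x)}\varphi(x,a').$$

The risk advantage is $F^\circ$.

We retain the source paper's standing conditions, which hold on a neighborhood of the parameters considered. The scores $s_t=\nabla_\theta\log\pi_\theta(A_t|X_t)$ satisfy

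$$\mathbb E[s_t\mid X_t]=0,\qquad \mathbb E[\|s_t\|^2\mid X_t]\le C_s^2. \tag{1}$$

For every bounded function $Z$ of the first $t$ transitions, $\mathbb E_\theta Z$ is continuously differentiable with gradient $\mathbb E_\theta[Z\sum_{j<t}s_j]$. Vector norms are Euclidean.

From $L$ independent trajectories, form

$$\widehat g=\frac1L\sum_{\ell=1}^L\sum_{t\ge0}\Big\{\widehat F(X_{\ell,t},A_{\ell,t})-\frac1M\sum_{m=1}^M\widehat F(X_{\ell,t},\widetilde A_{\ell,t,m})\Big\}s_{\ell,t}. \tag{2}$$

Given the trajectories and the critic, the actions $\widetilde A_{\ell,t,m}\sim\pi(\cdot|X_{\ell,t})$ are independent. The critic may depend on the trajectories.

### 3.2 STOPPING WHEN THE OUTCOME IS DECIDED

Define
$$\tau=\inf\{t\ge0:|B_t|>R_\star\}.$$

**Lemma 1 (Stopping).** *For every $t\ge\tau$, we have $|B_t|>R_\star$ and $Y=\mathbf 1\{B_t\ge0\}$. In particular,*

$$\{\tau>t\}=\{|B_t|\le R_\star\}=\{|P_t-q|\le\gamma^tR_\star\}. \tag{3}$$

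Hence only the scores before $\tau$ matter. We control all of them through

$$W=\sum_{t<\tau}\|s_t\|. \tag{4}$$

### 3.3 REMOVING THE NOISE FROM A PROJECTED RECURSION

Let $C\subset\mathbb R^d$ be compact and convex with nonempty interior, and let $\Pi_C$ be the Euclidean projection. By a *projected recursion* we mean a deterministic sequence in $C$ satisfying

$$x_{k+1}=\Pi_C\big(x_k+\eta_k(g_k+\xi_{k+1})\big), \tag{5}$$

where $0<\eta_k\to0$, $\sum_k\eta_k=\infty$, the drift satisfies $V:=\sup_k\|g_k\|<\infty$, and $\sum_k\eta_k\xi_{k+1}$ converges. Set

$$t_k=\sum_{j<k}\eta_j,\qquad w_k=\sum_{j\ge k}\eta_j\xi_{j+1},\qquad \widetilde x_k=x_k+w_k .$$

Then $w_k\to0$. Fix an interior point $c$ of $C$. For $y\in C$ and $\varepsilon\in(0,1)$, define the shrunken point $y^\varepsilon=(1-\varepsilon)y+\varepsilon c$.

**Lemma 2 (Noise removal).** *For each $\varepsilon\in(0,1)$ there is $k_\varepsilon$ such that*

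$$\|\widetilde x_{k+1}-y^\varepsilon\|\le\|\widetilde x_k+\eta_kg_k-y^\varepsilon\|\qquad\text{for all }k\ge k_\varepsilon,\ y\in C. \tag{6}$$

*Consequently, as $i\to\infty$, uniformly in $j\ge i$,*

$$\|x_j-x_i\|\le V(t_j-t_i)+o(1). \tag{7}$$

The step on the right of (6) contains neither noise nor a projection. The price is that the comparison point moves by at most $\varepsilon\operatorname{diam}C$.

## 4 THEORETICAL ANALYSIS

We state the estimation result first and the convergence result second. All proofs are in Appendix A.

### 4.1 ERROR BOUNDS FOR THE RISK GRADIENT

**Assumption 1 (Mass near the threshold).** There are an integer $t_0\ge1$ and constants $C_q>0$, $\nu\in(0,1]$ with $\Pr(|P_t-q|\le u)\le C_qu^\nu$ for all $t\ge t_0$ and $u>0$.

**Assumption 2 (Critic accuracy).** The fitted distributions are supported on $[-R_\star,R_\star]$. For a deterministic $\delta\ge0$, almost surely at each visited $x$, the error $e=\widehat F-F$ satisfies $|e(x,a)-e(x,a')|\le\delta$ for all $a,a'\in\operatorname{supp}\pi(\cdot|x)$.

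The source paper's constants are

$$H_\nu=t_0+\frac{\sqrt{C_q}\,R_\star^{\nu/2}\gamma^{\nu t_0/2}}{1-\gamma^{\nu/2}},\qquad K_\nu=t_0+\frac{C_qR_\star^\nu\gamma^{\nu t_0}}{1-\gamma^\nu}.$$

That paper also takes the identity

$$\nabla p(\theta)=\sum_{t\ge0}\mathbb E[Ys_t] \tag{8}$$

as a hypothesis of its Proposition 1. Appendix A.4 derives (8) from Assumption 1 and the standing conditions, so we need not assume it.

**Theorem 1 (Mean square error).** *Under Assumptions 1–2, the series (2) has almost surely finitely many nonzero terms and converges in mean square. Moreover, $\sigma_p^2:=\mathbb E\|\sum_tF^\circ(X_t,A_t)s_t-\nabla p(\theta)\|^2$ is finite, and*

$$\mathbb E\|\widehat g-\nabla p(\theta)\|^2\le\Big(\frac{\sigma_p}{\sqrt L}+C_sH_\nu\delta\Big)^2+\frac{C_s^2\,\mathbb E\tau}{4LM}\le\frac{2\sigma_p^2}{L}+2C_s^2H_\nu^2\delta^2+\frac{C_s^2K_\nu}{4LM}, \tag{9}$$

$$\|\mathbb E\widehat g-\nabla p(\theta)\|\le C_s\delta\,\mathbb E\tau\le C_sH_\nu\delta. \tag{10}$$

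*Thus $\widehat g$ is unbiased if $\delta=0$, and is mean-square consistent for fixed $M$ as $L\to\infty$ and $\delta\to0$.*

The rightmost bounds in (9) and (10) are those of the source paper.

### 4.2 CONVERGENCE AND FEASIBILITY

Let $\Psi$ and $\Theta$ be compact convex sets with nonempty interiors, and let $\Lambda=[0,\lambda_{\max}]$ with $\lambda_{\max}>0$. Let $g_p(\theta,\psi)$ be the mean of (2) for a fixed critic parameter $\psi$. Written as a mean direction plus an error $u$ and a noise $\xi$, the updates are

$$\begin{aligned}
\psi_{k+1}&=\Pi_\Psi\big[\psi_k+\beta_k\{h_\psi(\psi_k,\theta_k)+u_k^\psi+\xi^\psi_{k+1}\}\big],\\
\theta_{k+1}&=\Pi_\Theta\big[\theta_k+a_k\{\nabla J(\theta_k)-\lambda_kg_p(\theta_k,\psi_k)+u_k^\theta+\xi^\theta_{k+1}\}\big],\\
\lambda_{k+1}&=\Pi_\Lambda\big[\lambda_k+b_k\{p(\theta_k)-\alpha+u_k^\lambda+\xi^\lambda_{k+1}\}\big].
\end{aligned} \tag{11}$$

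For a field $f(y,z)$ with $z$ frozen, the projected mean dynamics are

$$\dot y=\mathcal P_C(y,f(y,z)),\qquad \mathcal P_C(y,v)=\lim_{\eta\downarrow0}\frac{\Pi_C(y+\eta v)-y}{\eta}. \tag{12}$$

Solutions are absolutely continuous curves in $C$ satisfying (12) almost everywhere. We call equilibria $x^*(z)$ *uniformly attracting* if solutions exist from every starting point and

$$\omega(T):=\sup_{z}\ \sup_{y(0)\in C}\ \sup_{t\ge T}\|y(t)-x^*(z)\|\longrightarrow0\qquad(T\to\infty). \tag{13}$$

The uniform global asymptotic stability assumed in the source paper gives (13); see Appendix A.3.

**Assumption 3 (Mean dynamics).**

(i) The maps $h_\psi$, $g_p$, $\nabla J$ and $p$ are Lipschitz.

(ii) The field $h_\psi$ has uniformly attracting interior equilibria $\psi^*(\theta)$, Lipschitz in $\theta$.

(iii) The field $h_\theta(\theta,\lambda)=\nabla J(\theta)-\lambda g_p(\theta,\psi^*(\theta))$ has uniformly attracting interior equilibria $\theta^*(\lambda)$.

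(iv) The residual $r(\lambda)=p(\theta^*(\lambda))-\alpha$ is nonincreasing. Either $r(0)<0$, in which case we set $\lambda^*=0$, or some $\lambda^*\in(0,\lambda_{\max})$ has $r(\lambda^*)=0$ and $r'(\lambda^*)<0$.

**Assumption 4 (Steps and noise).** Each step sequence is positive, deterministic, square summable and not summable. Also $a_k/\beta_k\to0$ and $b_k/a_k\to0$. The errors $u_k$ tend to zero almost surely. The noises are martingale differences with conditional second moments bounded by a constant.

**Theorem 2 (Joint convergence).** *Let Assumptions 1–2 hold uniformly over the parameters, and let Assumptions 3–4 hold. Put $\theta^*=\theta^*(\lambda^*)$ and $\psi^*=\psi^*(\theta^*)$. Then*

$$(\psi_k,\theta_k,\lambda_k)\xrightarrow{\text{a.s.}}(\psi^*,\theta^*,\lambda^*),\qquad p(\theta^*)\le\alpha,\qquad\lambda^*\{p(\theta^*)-\alpha\}=0 .$$

*If Assumption 2 holds with $\delta^*$ at $(\theta^*,\psi^*)$, the Lagrangian $\mathcal L=J-\lambda(p-\alpha)$ satisfies*

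$$\|\nabla_\theta\mathcal L(\theta^*,\lambda^*)\|\le\lambda^*C_s\delta^*\,\mathbb E_{\theta^*}\tau\le\lambda^*C_sH_\nu\delta^*.$$

*In particular, the limit is a KKT point when $\delta^*=0$.*

The source paper additionally requires $h_\theta$ to be continuously differentiable, with nonsingular Jacobian at each equilibrium. We use neither condition.

## 5 CONCLUSION

Both guarantees for distributional credit assignment have elementary proofs. Stopping makes the gradient estimator a finite sum. Shifting the iterates and shrinking the comparison path removes the noise from the projected updates. Lemmas 2 and 3 use nothing specific to quantile constraints, so they also apply to other projected actor–critic schemes. As in the source paper, the convergence theorem concerns the recursions (11), and does not cover the clipped PPO implementation.

## REFERENCES

Anonymous. Quantile-constrained reinforcement learning via distributional credit assignment. Under review at ICLR, 2027.

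N. Bertrand, P. Ghorpade, S. Rajasekaran, S. Rubin, and M. Y. Vardi. The stochastic target discounted-sum problem. arXiv:2609.03670, 2026.

P. Bianchi and W. Hachem. Dynamical behavior of a stochastic forward–backward algorithm using random monotone operators. *Journal of Optimization Theory and Applications*, 171:90–120, 2016.

V. S. Borkar. *Stochastic Approximation: A Dynamical Systems Viewpoint*. Hindustan Book Agency, 2008.

M. Borowski and B. Miasojedow. Convergence of projected stochastic approximation algorithm. arXiv:2501.08256, 2025.

T. Brázdil, T. Chen, V. Forejt, P. Novotný, and A. Simaitis. Solvency Markov decision processes with interest. arXiv:1310.3119, 2013.

Y. Chow, M. Ghavamzadeh, L. Janson, and M. Pavone. Risk-constrained reinforcement learning with percentile risk criteria. *Journal of Machine Learning Research*, 18(167):1–51, 2018.

D. Davis, D. Drusvyatskiy, S. Kakade, and J. D. Lee. Stochastic subgradient method converges on tame functions. *Foundations of Computational Mathematics*, 20:119–154, 2020.

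P. W. Glynn and P. L'Ecuyer. Likelihood ratio gradient estimation for stochastic recursions. *Advances in Applied Probability*, 27:1019–1053, 1995.

H. J. Kushner and G. G. Yin. *Stochastic Approximation and Recursive Algorithms and Applications*. Springer, 2003.

J. J. Moreau. Evolution problem associated with a moving convex set in a Hilbert space. *Journal of Differential Equations*, 26:347–374, 1977.

J. Peypouquet and S. Sorin. Evolution equations for maximal monotone operators: asymptotic analysis in continuous and discrete time. *Journal of Convex Analysis*, 17, 2010. arXiv:0905.1270.

E. Ribera Borrell, L. Richter, and C. Schütte. Reinforcement learning with random time horizons. In *International Conference on Machine Learning*, 2025.

R. Singh, V. S. Borkar, and E. Moulines. Finite-time concentration and convergence rates for projected two-time-scale stochastic approximation with Markov noise. arXiv:2609.34791, 2026.

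H. Tanaka. Stochastic differential equations with reflecting boundary condition in convex regions. *Hiroshima Mathematical Journal*, 9:163–177, 1979.

## A PROOFS

Beyond elementary analysis and probability, we use two textbook facts. First, an $L^2$-bounded martingale converges almost surely. Second, for closed convex $C$ and $x\in C$,

$$\langle v-\Pi_Cv,\ x-\Pi_Cv\rangle\le0,\qquad\text{and hence}\qquad\|\Pi_Cv-x\|\le\|v-x\|. \tag{14}$$

### A.1 PROOFS OF LEMMAS 1 AND 2

*Proof of Lemma 1.* If $B_t>R_\star$, then
$$B_{t+1}=(B_t-R_t)/\gamma>(R_\star-r_{\max})/\gamma=R_\star.$$
Also $Y=1$, since the future return is at most $R_\star$. Symmetrically, $B_t<-R_\star$ gives $B_{t+1}<-R_\star$ and $Y=0$. □

*Proof of Lemma 2.* Since $w_k\to0$ and $c$ is interior, $c-w_{k+1}/\varepsilon\in C$ for all large $k$. For these $k$ and every $y\in C$, convexity gives

$$y^\varepsilon-w_{k+1}=(1-\varepsilon)y+\varepsilon(c-w_{k+1}/\varepsilon)\in C.$$

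Projection does not increase the distance to this point, so

$$\|x_{k+1}+w_{k+1}-y^\varepsilon\|\le\|x_k+\eta_kg_k+\eta_k\xi_{k+1}+w_{k+1}-y^\varepsilon\|.$$

This is (6), because $\eta_k\xi_{k+1}+w_{k+1}=w_k$.

For $j\ge i\ge k_\varepsilon$, iterating (6) with $y=x_i$ gives $\|\widetilde x_j-x_i^\varepsilon\|\le\|\widetilde x_i-x_i^\varepsilon\|+V(t_j-t_i)$. Hence

$$\|x_j-x_i\|\le V(t_j-t_i)+\|w_i\|+\|w_j\|+2\varepsilon\operatorname{diam}C .$$

As $\varepsilon$ is arbitrary, (7) follows. □

### A.2 PROOF OF THEOREM 1

We bound $W$ and then condition on the trajectories and the critic.

**Step 1: One dominating variable.** Let $v_t=\Pr(\tau>t)$. By (3) and Assumption 1, $v_t\le C_qR_\star^\nu\gamma^{\nu t}$ for $t\ge t_0$. Therefore $\sum_t\sqrt{v_t}\le H_\nu$ and $\mathbb E\tau=\sum_tv_t\le\min\{K_\nu,H_\nu\}$. The event $\{\tau>t\}$ is determined by $X_t$, so (1) gives

$$\mathbb E\sum_{t<\tau}\|s_t\|^2\le C_s^2\,\mathbb E\tau,\qquad \mathbb EW\le C_s\,\mathbb E\tau,\qquad\|W\|_{L^2}\le\sum_tC_s\sqrt{v_t}\le C_sH_\nu. \tag{15}$$

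The average $\overline W$ of $W$ over the $L$ trajectories obeys the same two bounds as $W$.

For $t\ge\tau$, the point $B_t$ lies outside $[-R_\star,R_\star]$, so $F(X_t,\cdot)$ and $\widehat F(X_t,\cdot)$ are constant. Thus the sum over $t$ in (2) stops at $\tau_\ell$. Its coefficients lie in $[-1,1]$, so the partial sums of (2) are dominated by $\overline W$ and converge in $L^2$.

**Step 2: Conditional mean and variance.** Define the linear map

$$\Gamma(\varphi)=\frac1L\sum_{\ell}\sum_{t<\tau_\ell}\varphi^\circ(X_{\ell,t},A_{\ell,t})s_{\ell,t}.$$

The tower property and (1) give $\mathbb E[Ys_t]=\mathbb E[F(X_t,A_t)s_t]=\mathbb E[F^\circ(X_t,A_t)s_t]$. By (8) and domination by $W$, $\Gamma(F)$ is therefore an average of $L$ independent vectors with mean $\nabla p$ and finite total variance $\sigma_p^2$. Assumption 2 gives, pathwise,

$$\|\Gamma(\widehat F)-\Gamma(F)\|=\|\Gamma(e)\|\le\delta\overline W. \tag{16}$$

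Given the trajectories and the critic, $\widehat g$ is a finite sum of independent terms, and its mean is $\Gamma(\widehat F)$. A variable in $[0,1]$ has variance at most $1/4$, so

$$\mathbb E\|\widehat g-\nabla p\|^2\le\mathbb E\|\Gamma(\widehat F)-\nabla p\|^2+\frac1{4L^2M}\,\mathbb E\sum_\ell\sum_{t<\tau_\ell}\|s_{\ell,t}\|^2 .$$

By (16), the first term is at most $(\sigma_p/\sqrt L+\delta\|\overline W\|_{L^2})^2$. Also $\|\mathbb E\widehat g-\nabla p\|=\|\mathbb E\Gamma(e)\|\le\delta\,\mathbb E\overline W$. Substituting (15) proves (9) and (10). □

### A.3 PROOF OF THEOREM 2

Apply (14) to the point $y+\eta v$, divide by $\eta$, and let $\eta\downarrow0$. For $x,y\in C$ this gives
$$\|\mathcal P_C(y,v)\|\le\|v\|,\qquad\langle x-y,\ v-\mathcal P_C(y,v)\rangle\le0.$$
So if $f$ is bounded and $L_f$-Lipschitz, a solution of (12) has bounded speed and satisfies, for almost every $t$,

$$\langle x-y(t),\ f(x,z)-\dot y(t)\rangle\le L_f\|x-y(t)\|^2\qquad\text{for all }x\in C. \tag{17}$$

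*Remark on (13).* The source paper assumes stability neighborhoods and convergence times that are independent of $z$. Uniformity in the starting point is then automatic. Indeed, the inequality for $\mathcal P_C$ shows that two solutions separate by at most a factor $e^{L_ft}$. Each starting point therefore has a neighborhood that is carried into a given stability ball at one common time, for all $z$. Finitely many such neighborhoods cover $C$.

**Lemma 3 (Tracking).** *Let $f$ be bounded and Lipschitz, with uniformly attracting equilibria $x^*(z)$. Let $(x_k)$ be a projected recursion with $g_k-f(x_k,z_k)\to0$. Suppose that, for every $T>0$,*

$$\max\{\|z_k-z_n\|:k\le n,\ t_n-t_k\le T\}\to0\qquad(n\to\infty). \tag{18}$$

*Then $x_n-x^*(z_n)\to0$.*

*Proof.* Fix $T>0$. For large $n$, choose $m<n$ with $T\le t_n-t_m\le T+1$. Then $m\to\infty$ with $n$. Let $y$ solve (12) with $z=z_n$ and $y(t_m)=x_m$.

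Fix $\varepsilon\in(0,1)$. Take $n$ so large that $m\ge k_\varepsilon$ and that $\eta_k$, $\|w_k\|$ and $\|g_k-f(x_k,z_n)\|$ are at most $\varepsilon$ for $m\le k\le n$. Implied constants below depend only on $C$, $f$ and $V$.

Put $d_k=\widetilde x_k-y(t_k)^\varepsilon$. For $m\le k<n$, inequality (6) at the point $y(t_{k+1})$ reads

$$\|d_{k+1}\|\le\Big\|d_k+\int_{t_k}^{t_{k+1}}\{g_k-(1-\varepsilon)\dot y(t)\}\,dt\Big\|. \tag{19}$$

On this interval,

$$d_k=x_k-y(t)+O(\varepsilon),\qquad g_k-(1-\varepsilon)\dot y(t)=f(x_k,z_n)-\dot y(t)+O(\varepsilon),$$

and both vectors are bounded. By (17), their inner product is at most $L_f\|d_k\|^2+O(\varepsilon)$. The integral in (19) has squared norm $O(\eta_k^2)=O(\varepsilon\eta_k)$. Squaring (19) thus gives

$$\|d_{k+1}\|^2\le(1+2L_f\eta_k)\|d_k\|^2+O(\varepsilon\eta_k).$$

Since $d_m=O(\varepsilon)$, iteration yields $\|d_n\|^2=O\big(\varepsilon(T+2)e^{2L_f(T+1)}\big)$. The curve $y$ does not depend on $\varepsilon$, and $\varepsilon$ is arbitrary, so $x_n-y(t_n)\to0$. Therefore $\limsup_n\|x_n-x^*(z_n)\|\le\omega(T)$. Let $T\to\infty$. □

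*Proof of Theorem 2.* The partial sums of the three step-weighted noise series in (11) are $L^2$-bounded martingales. Fix a sample path on which they converge and the errors $u_k$ vanish. The drifts are bounded on this path, so each line of (11) is a projected recursion. The rest of the proof is deterministic.

**Step 1: Critic and actor.** If $\sum_{j=k}^{n-1}\beta_j\le T$, then (7) for the actor gives

$$\|\theta_n-\theta_k\|\le VT\sup_{j\ge k}(a_j/\beta_j)+o(1).$$

The smallest such $k$ tends to infinity with $n$. Hence (18) holds for $z_k=\theta_k$ on the critic's time scale, and Lemma 3 gives $\psi_k-\psi^*(\theta_k)\to0$.

The actor's drift is therefore $h_\theta(\theta_k,\lambda_k)+o(1)$, and $h_\theta$ is Lipschitz. Repeating the argument with $z_k=\lambda_k$ and $b_k/a_k\to0$ gives $\theta_k-\theta^*(\lambda_k)\to0$.

**Step 2: Multiplier.** There is $\kappa>0$ such that

$$(\lambda-\lambda^*)\,r(\lambda)\le-\kappa(\lambda-\lambda^*)^2\qquad\text{on }\Lambda. \tag{20}$$

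If $r(0)<0$, take $\kappa=|r(0)|/\lambda_{\max}$. Otherwise $r'(\lambda^*)<0$ gives (20) with some constant $\kappa_0$ on an interval $[\lambda^*-\rho,\lambda^*+\rho]\subset\Lambda$. Monotonicity extends it to $\Lambda$ with $\kappa=\kappa_0\rho/\lambda_{\max}$.

By Step 1, the multiplier's drift is $g_k=r(\lambda_k)+o(1)$. Put $d_k=\widetilde\lambda_k-(\lambda^*)^\varepsilon$, which equals $\lambda_k-\lambda^*+O(\varepsilon)$ for large $k$. By (6) and (20), eventually

$$d_{k+1}^2\le(d_k+b_kg_k)^2\le(1-2\kappa b_k)d_k^2+2\kappa D\varepsilon b_k,$$

with $D$ independent of $\varepsilon$. Equivalently, $d_{k+1}^2-D\varepsilon\le(1-2\kappa b_k)(d_k^2-D\varepsilon)$. Since $b_k\to0$ and $\sum_kb_k=\infty$, we get $\limsup_kd_k^2\le D\varepsilon$. Letting $\varepsilon\downarrow0$ proves $\lambda_k\to\lambda^*$.

**Step 3: The limit.** An interior equilibrium is a zero of its field. Conversely, any zero of $h_\theta(\cdot,\lambda)$ is a constant solution of (12), so it equals $\theta^*(\lambda)$ by (13). The graph of $\theta^*(\cdot)$ is thus the compact set $\{h_\theta=0\}$, and $\theta^*(\cdot)$ is continuous. Steps 1 and 2 now give $\theta_k\to\theta^*$ and $\psi_k\to\psi^*$.

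Both cases of Assumption 3(iv) give $r(\lambda^*)\le0$ and $\lambda^*r(\lambda^*)=0$. These are feasibility and complementary slackness. Finally, $h_\theta(\theta^*,\lambda^*)=0$ implies

$$\nabla_\theta\mathcal L(\theta^*,\lambda^*)=\lambda^*\{g_p(\theta^*,\psi^*)-\nabla p(\theta^*)\},$$

and (10) gives the stated bound. □

### A.4 THE LIKELIHOOD-RATIO IDENTITY

A reader who assumes (8), as the source paper does, can skip this subsection. We prove it using Assumption 1 only at the given $\theta$.

Let $Y_t=\mathbf 1\{B_t\ge0\}$. Regard $p_t=\mathbb EY_t$, $\Delta_t=p_{t+1}-p_t$ and $v_t=\Pr(\tau>t)$ as functions of the policy parameter. By Lemma 1, $Y_t=Y_{t+1}=Y$ on $\{\tau\le t\}$. In particular, $|p-p_t|\le v_t$.

**Step 1: Differentiability.** The scores are martingale differences. For a bounded function $Z$ of the first $t$ transitions, Cauchy–Schwarz therefore gives $\|\nabla\mathbb EZ\|\le C_s\sqrt{t\,\mathbb EZ^2}$. Thus

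$$\|\nabla\Delta_t\|\le C_s\sqrt{(t+1)v_t},\qquad\|\nabla v_t\|\le C_s\sqrt{tv_t}.$$

Differentiating $\sqrt{v_t+\epsilon}$ and letting $\epsilon\downarrow0$ shows that, for $h$ in a fixed small ball,

$$\sqrt{v_t(\theta+h)}\le\sqrt{v_t(\theta)}+\tfrac12C_s\sqrt t\,\|h\|. \tag{21}$$

Take $N=\lfloor\|h\|^{-1/3}\rfloor$. Since $v_t(\theta)$ decays geometrically, (21) gives $v_N(\theta)+v_N(\theta+h)=o(\|h\|)$. As $p_0$ is constant,

$$p(\theta+h)-p(\theta)=\sum_{t<N}\{\Delta_t(\theta+h)-\Delta_t(\theta)\}+o(\|h\|).$$

For $t<N$ we have $\|h\|\le(t+1)^{-3}$. On the segment from $\theta$ to $\theta+h$, inequality (21) therefore gives

$$\|\nabla\Delta_t\|\le C_s\sqrt{(t+1)v_t(\theta)}+\tfrac12C_s^2(t+1)^{-2}.$$

This bound is summable and independent of $h$. By dominated convergence for series, $p$ is differentiable at $\theta$, with
$$\nabla p(\theta)=\sum_t\nabla\Delta_t(\theta)=\lim_n\nabla p_n(\theta).$$

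**Step 2: The value of the gradient.** Let $t<n$. On $\{\tau\le t\}$, both $Y_n$ and $Y$ equal $Y_t$. This event and $Y_t$ are determined by $X_t$, so by (1) the event contributes nothing to $\mathbb E[Y_ns_t]$ or $\mathbb E[Ys_t]$. The variable $W$ is integrable by (15), whose proof did not use (8). Dominated convergence gives

$$\nabla p_n(\theta)=\mathbb E\Big[Y_n\sum_{t<n\wedge\tau}s_t\Big]\longrightarrow\mathbb E\Big[Y\sum_{t<\tau}s_t\Big]=\sum_{t\ge0}\mathbb E[Ys_t],$$

which is (8). □
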